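\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem{cit}{}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Exact sampling for the Potts model]
{Exact sampling for the Potts model across its first-order transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $q>4$ the $q$-state Potts model on the square lattice has a first-order
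phase transition, and on the torus the heat bath and Swendsen--Wang dynamics
need exponential time to pass between the phases. We show that, for every
$q>4$, an exact sample on a torus with $N$ vertices can be produced in
expected time $C_qN$, with one constant for all temperatures. On the square
with free or constant boundary condition we obtain linear time at each
temperature, including the transition point. The algorithm runs coupling
from the past in a different model, obtained through the six-vertex model,
in which the ordered and the disordered phase look the same.
\end{abstract}

\maketitle

\section{Introduction}

Ullrich \cite{U} observed that planar duality and the coupling from the past
algorithm of Propp and Wilson \cite{PW} give exact samples of the
two-dimensional Ising model at every temperature. He closed with the remark
that, for the $q$-state Potts model, it is likewise enough to sample above
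and at the critical temperature. For $q>4$ the critical temperature is a
real obstacle. An ordered and a disordered phase coexist there, and duality
only exchanges them. In this article we remove the obstacle, with a running
time of optimal order. By time we mean the number of arithmetic operations
and comparisons of real numbers, memory accesses and uniform random numbers.

Our main result is the following.

\begin{cit}[Theorem~\ref{th-main}]
Let $q>4$ and $N=L^2$. There is an algorithm that outputs an exact sample of
the $q$-state Potts model at inverse temperature $\beta$ in expected time at
most
\begin{itemize}
\item $C_q\,N$ on the $L\times L$ torus, where $C_q$ does not depend on
$\beta$;
\item $C_{q,\beta}\,N$ on the $L\times L$ square with free or constant
boundary condition, for every $\beta$ including $\beta_c=\log(1+\sqrt q)$.
\end{itemize}
The same holds for the random cluster model with any real $q>4$.
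\end{cit}

The first bound includes the window $\beta-\beta_c=O(1/N)$, in which both
phases have probability of order one. As a consequence, the mean of any
function $f$ on the torus can be estimated without bias and with standard
deviation $\delta$ in time $C_qN\lceil\delta^{-2}\operatorname{Var}f\rceil$,
plus the cost of evaluating $f$.

For fixed $\beta\ne\beta_c$, Blanca and Sinclair \cite{BS} proved that the
random cluster dynamics on the square mixes in $O(N\log N)$ steps. Exact
samplers with linear running time are known under strong spatial mixing
\cite{AJ,FGY}. These results do not extend to $\beta_c$. There the standard
dynamics on the torus are exponentially slow \cite{BCT,GL}, and the two
random cluster phases are not finitary factors of independent variables
\cite{HS}. For sufficiently large $q$, and in every dimension, Borgs, Chayes,
Helmuth, Perkins and Tetali \cite{BCHPT} gave an approximate sampler on the
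torus with polynomial running time at all temperatures. Gheissari and
Sinclair \cite{GS} obtained approximate samples at $\beta_c$ by starting the
dynamics in a random phase. We know of no earlier sampler with linear or
nearly linear running time at $\beta_c$, exact or approximate, for any $q>4$.

Our method follows the idea of \cite{U}, with a different change of model.
The correspondence of Baxter, Kelland and Wu \cite{BKW} turns the Potts model
into two interacting Ising models. The disordered and the ordered phase
differ only in the relative sign of the two, and $\beta-\beta_c$ acts as a
field on this sign. A cluster representation, which we call the tile model,
forgets the sign. At $\beta_c$ this representation is known
\cite{GP,Lis,RS}; it is the random cluster representation of the
Ashkin--Teller model \cite{PV}. We rely on an estimate for it due to Aoun,
Dober and Glazman \cite{ADG}. Its mixing in the bulk was proved by Dober,
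Glazman and Ott \cite{DGO}, and we give a proof that also works at the
boundary. The main new steps are to extend the tile model to $\beta$ near
$\beta_c$, where it is no longer monotone, and to sample it in linear time
although its updates depend on global information.

\section{The Potts model}\label{sec-potts}

Let $G=(V,E)$ be the square $G_L$ with vertex set $\{1,\dots,L\}^2$ or the
torus $T_L$ with vertex set $(\Z/L\Z)^2$. The \emph{Potts model} at inverse
temperature $\beta>0$ gives $\sigma\in\{1,\dots,q\}^V$ a probability
proportional to $\exp\{\beta\sum_{uv\in E}\ind(\sigma(u)=\sigma(v))\}$. The
\emph{random cluster model} is the measure
\[
\mu^G(\omega)\;\propto\;(x\sqrt q)^{|\omega|}\,q^{K(\omega)},
\qquad \omega\subseteq E,\qquad x=\frac{e^\beta-1}{\sqrt q},
\]
where $K(\omega)$ is the number of clusters of $(V,\omega)$. The point
$\beta_c$ corresponds to $x=1$. Colouring the clusters independently gives
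a Potts configuration \cite{ES}. On a planar graph, duality replaces $x$ by
$1/x$, and the dual of $G_L$ is $G_{L-1}$ with constant boundary condition
\cite{U}. So it suffices to sample $\mu=\mu^G$ on $G_L$ and $T_L$. We use the
monotonicity and Markov properties of $\mu$ freely; see \cite{G}.

From now on $q>4$ is a fixed real number. The letters $C$ and $\kappa$ denote
positive constants that may change from line to line and never depend on
$L$. A function of $n$ is \emph{negligible} if it is $O(n^{-m})$ for every
$m$. We identify edges and faces with their midpoints, and write $B_r(z)$ for
the vertices, edges or faces within $\ell^\infty$-distance $r$ of $z$. On
$T_L$ we let $B_r(z)$ be the whole torus if $r\ge L/4$. Integer parts are
omitted where they do not matter.

We need two known estimates, stated here in the form that follows by
monotonicity.

\begin{theorem}[\cite{DGHMT}]\label{th-free}
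Let $x\le1$. On every finite subgraph of $\Z^2$, a given vertex is connected
to distance $r$ with probability at most $Ce^{-\kappa r}$. The constants
depend only on $q$.
\end{theorem}

\begin{theorem}[\cite{BDC,DRT}]\label{th-wired}
Let $x\le x_0<1$. Under every boundary condition on $B_r(z)$, the vertex $z$
is connected to distance $r$ with probability at most $Ce^{-\kappa r}$. The
constants depend only on $q$ and $x_0$.
\end{theorem}

The next lemma carries estimates of the second kind up to a boundary.

\begin{lemma}\label{lem-boundary}
Let the edges of a square $Q\subset\Z^2$ have random states, some of which
are called defects. Assume the following.
\begin{enumerate}
\item Given all other edges, an edge is not a defect with probability at
least $\kappa$.
\item If $z$ has distance more than $2r$ from the sides of $Q$, then, given
the edges outside $B_r(z)$, a defect path joins $z$ to distance $r$ with
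probability at most $Ce^{-\kappa r}$.
\end{enumerate}
Then for every $z\in Q$, given the edges outside $B_{2r}(z)$, a defect path
joins $z$ to distance $r$ with negligible probability.
\end{lemma}

\begin{proof}
Put $m=\lfloor\sqrt r\rfloor$ and stop the path at distance $r$. By (2) we
may assume that it stays within $2m$ of the sides. Then it runs a distance
at least $r/2$ along one side. It therefore meets every member of one of
$O(r)$ families of $\kappa m$ segments, where the segments have length $2m$,
are perpendicular to that side, and are $10m$ apart from each other and from
the corners.

Let $z_0,\dots,z_{2m}$ be the vertices of such a segment, starting at the
side, and condition on the edges farther than $2m$ from it. By (2) there is
a constant $i_0$ such that, with probability at least $1/2$, no $z_i$ with
$i>i_0$ is joined to distance $i/3$. Removing defects preserves this event.
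By (1), with probability at least some $\kappa'>0$ it holds and there is
also no defect at $z_0,\dots,z_{i_0}$. In that case the path cannot meet the
segment. The resulting bound is $Cr(1-\kappa')^{\kappa m}$.
\end{proof}

\section{Exact sampling}\label{sec-sampling}

Let $\nu$ be a strictly positive measure on configurations $\xi$ that give
each edge a state from a subset of $\{0,1,2\}$. A \emph{heat bath update} of
$e$ draws a uniform number $U$ and sets $\xi_e$ to the $U$-quantile of its
conditional law. A \emph{sweep} updates all edges in a fixed order. We call
$\nu$ \emph{monotone} if updates with the same $U$ preserve the
coordinatewise order.

For a set $B$ of edges, let $\nu_B^+$ and $\nu_B^-$ be the laws given that
all edges outside $B$ are maximal, respectively minimal. The two
\emph{extremal chains in $B$} start from the maximal and the minimal
configuration and update only the edges in $B$, with the same random
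numbers. Put
\[
\psi(s)=\max_e\bigl(\nu^+_{B_s(e)}[\xi_e]-\nu^-_{B_s(e)}[\xi_e]\bigr).
\]
Let $\delta(n)$ be the maximum over $e$ of the probability that the extremal
chains in $B_n(e)$ differ at $e$ after $n$ sweeps. It decreases in $n$. The
recursion in the next proof is due to Martinelli and Olivieri \cite{MO}; see
also \cite{HS}.

\begin{proposition}\label{prop-cftp}
Let $\nu$ be monotone and let $\psi$ be negligible. Assume that, with
probability at least $\kappa$, the result of an update does not depend on
the configuration. Then $\delta$ is negligible, and $\nu$ can be sampled
exactly in expected time $CN$. The constants depend only on $\kappa$ and the
bounds for $\psi$, provided that an update in $B$ costs $O(|B|)$.
\end{proposition}

\begin{proof}
We claim that for $s\le n$
\begin{equation}\label{eq-rec}
\delta(2n)\le Cs^2\delta(n)^2+\psi(s).
\end{equation}
Let $X^\pm$ be the extremal chains in $B_{2n}(e)$, and let $X$ be a
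stationary chain on all edges that uses the same numbers. Then
$X^-\le X\le X^+$. After $n$ sweeps, $X^+$ and $X^-$ differ somewhere in
$B_s(e)$ with probability at most $Cs^2\delta(n)$. Given this, they differ at
$e$ after $n$ more sweeps with probability at most $\delta(n)$.

Otherwise compare them with the chains $Z^\pm$ in $B_s(e)$ that start at
time $n$ from $X$, with maximal and minimal states outside $B_s(e)$. From
then on $Z^-\le X^-\le X^+\le Z^+$. The law of $Z^+$ stays below
$\nu^+_{B_s(e)}$ and the law of $Z^-$ stays above $\nu^-_{B_s(e)}$. Hence
$\E[Z_e^+-Z_e^-]\le\psi(s)$, which proves \eqref{eq-rec}.

Fix $m\ge3$ and choose $s_0$ with $Cs^{2-2m}+\psi(s)\le(2s)^{-m}$ for all
$s\ge s_0$. A sweep of $B_s(e)$ forgets its initial state with probability
at least $\kappa^{Cs^2}$, so $\delta(n)\le\psi(s)+4(1-\kappa^{Cs^2})^n$ for
$s\le n$. Thus $\delta(n_0)\le s_0^{-m}$ for some $n_0\ge s_0$. Now
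\eqref{eq-rec} gives $\delta(2^jn_0)\le(2^js_0)^{-m}$ by induction.

To sample, use one random number for each edge and each sweep before time
$0$, generated when first needed. For each $e$ and $n=1,2,4,\dots$ run the
extremal chains in $B_n(e)$ from time $-n$ to time $0$, until they agree at
$e$. Their common value is the value of the stationary chain at time $0$.
The expected cost per edge is at most $C+C\sum_j2^{5j}\delta(2^j)$, which is
bounded.
\end{proof}

\begin{corollary}\label{cor-off}
Let $\varepsilon>0$ and $|x-1|\ge\varepsilon$. Then $\mu$ can be sampled
exactly on $G_L$ and on $T_L$ in expected time $C_{q,\varepsilon}N$.
\end{corollary}

\begin{proof}
The conditional odds of an edge vary by a factor of at most $q$, so we only
have to bound $\psi$. We use disagreement percolation, as in \cite{BS}. For
$x<1$, couple $\mu^-_B$ and $\mu^+_B$ monotonically while revealing the
clusters of the larger configuration that reach the outside of $B=B_s(e)$.
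The remaining edges have the same conditional law in both configurations.
So $\psi$ is negligible by Theorem~\ref{th-wired}.

For $x>1$ do the same with the dual configurations. On $G_L$ the exploration
need not continue through the outer dual vertex, because the measure
factorizes over subgraphs that share only one vertex. Now apply
Theorem~\ref{th-wired} and Lemma~\ref{lem-boundary} on the dual lattice, the
defects being the duals of the edges in $E\setminus\omega$.
\end{proof}

\section{The tile model}\label{sec-tiles}

We call vertices and faces \emph{sites}. An edge $e$ is regarded as a
\emph{tile} with four corners: its endpoints $u,u'$ and the adjacent faces
$w,w'$. Choose $\lambda$ such that
\[
2\cosh\lambda=\sqrt q\qquad\text{and}\qquad(1-x)\lambda\ge0,
\]
with $\lambda>0$ if $x=1$. Consider pairs $(\omega,\tau)$ where $\tau$ gives
every site a spin $\pm1$ and is constant on the clusters of $\omega$ and of
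its dual. Put $m_e=\frac14(\tau_u+\tau_{u'})(\tau_w+\tau_{w'})$ and
\begin{equation}\label{eq-J}
J(\omega,\tau)=\prod_{e\in\omega}xe^{-\lambda m_e/2}
\prod_{e\in E\setminus\omega}e^{\lambda m_e/2}.
\end{equation}
We view $G_L$ as a part of $\Z^2$. Sites other than its vertices and inner
faces are \emph{exterior} and have spin $+1$. For a set $D$ of vertices, let
$\partial D$ be the set of edges with exactly one endpoint in $D$. On $G_L$,
each edge of $\partial V$ with endpoint $u\in V$ contributes a further
factor $e^{\lambda\tau_u/4}$ to $J$.

The clusters of $\omega$ are separated from the dual clusters by loops. On
$T_L$, let $2k(\omega)$ be the number of non-contractible loops. Put
$g(\omega)=1$ if a cluster of $\omega$ winds around the torus in two
independent directions, and $g(\omega)=0$ otherwise. The following is the
correspondence of \cite{BKW}, written in spins.

\begin{proposition}\label{prop-bkw}
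Let $\tilde\mu(\omega)\propto\sum_\tau J(\omega,\tau)$. On $G_L$ we have
$\tilde\mu=\mu$. On $T_L$ we have $\mu\propto R\,\tilde\mu$, where
\[
R=\frac{q^{k+g}}{\max\{2,4^k\}}.
\]
\end{proposition}

\begin{proof}
In each tile the loops make two quarter turns, around $w$ and $w'$ if
$e\in\omega$, and around $u$ and $u'$ otherwise. Let $t$ be the product of
the spins on the two sides of a loop. In $J$, a turn around a vertex has
weight $e^{\lambda t/4}$ and a turn around a face has weight
$e^{-\lambda t/4}$. So a contractible loop has weight $e^{\lambda t}$ if its
primal side is the inner one, and $e^{-\lambda t}$ otherwise. A
non-contractible loop has total turning zero and weight $1$.

Form the graph whose nodes are the primal and dual clusters and whose edges
are the loops. It is a tree if $k=0$. Otherwise it is a cycle, formed by the
$2k$ non-contractible loops, with trees attached. Summing the spins from the
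leaves inward gives
$\sum_\tau J=x^{|\omega|}\sqrt q^{\,\ell}\max\{2,4^k\}$, where $\ell$ is the
number of contractible loops. Euler's formula reads
$|V|-|\omega|=2K-2g-\ell-2k$, so
\begin{equation}\label{eq-euler}
\mu(\omega)\propto x^{|\omega|}\sqrt q^{\,\ell}\,q^{k+g}.
\end{equation}
On $G_L$ the same holds with $k=g=0$, and the fixed exterior spins remove
the factor $2$.
\end{proof}

Given $\tau$, the edges of $\omega$ are independent under \eqref{eq-J}.
Summing over them gives a product of one factor per tile. This factor is $1$
if only $\tau_w=\tau_{w'}$, it is $x$ if only $\tau_u=\tau_{u'}$, it is
$xe^{-\lambda m_e/2}+e^{\lambda m_e/2}$ if both equalities hold, and it is
$0$ if neither holds. It therefore equals the total weight of those of the
following four states that join only equal spins.
\[
\begin{array}{c|l|l}
\text{state}&\text{corners joined}&\text{weight}\\ \hline
\circ& w\text{ to }w'\ \text{(a dual bond)}& a_\circ=1\\
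\times& u\text{ to }u',\text{ and }w\text{ to }w'&
a_\times=xe^{\lambda/2}+e^{-\lambda/2}-1-x\\
\bullet& u\text{ to }u'\ \text{(a primal bond)}& a_\bullet=x\\
\ast&\text{all four}& a_\ast=2(1-x)\sinh(\lambda/2)
\end{array}
\]
Put $c=2\cosh(\lambda/2)>2$. At $x=1$ we have $a_\times=c-2$ and $a_\ast=0$.
So all weights are nonnegative for $x$ near $1$. The \emph{tile model} is
\[
\nu(\xi)\;\propto\;2^{K(\xi)}\prod_ea_{\xi_e},
\]
where $K(\xi)$ is the number of finite clusters into which $\xi$ joins the
sites.

On $G_L$ we need only $x=1$. Since $e^{\lambda\tau_u/4}$ is proportional to
$1+(e^{\lambda/2}-1)\ind(\tau_u=1)$, we add the tiles in $\partial V$, with
the two states $\circ$ and $\times$ of weights $1$ and $e^{\lambda/2}-1$.
All remaining tiles of $\Z^2$ are fixed in the state $\times$.

By construction, a sample $\xi\sim\nu$ yields a sample of $\tilde\mu$ in
linear time. Give the finite clusters of $\xi$ independent uniform spins and
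the others the spin $+1$, and then draw $\omega$ given $\tau$ from
\eqref{eq-J}. We call this \emph{decoding} $\xi$.

Let $x=1$ and order the states by $\circ<\times<\bullet$. Given the other
tiles, the three states of $e\in E$ have probabilities proportional to
\begin{equation}\label{eq-odds}
2^{\alpha}\;:\;a_\times\;:\;x\,2^{\alpha^*}.
\end{equation}
Here $\alpha=0$ if the other tiles connect $u$ to $u'$, and $\alpha=1$
otherwise; $\alpha^*$ is defined in the same way for $w,w'$. Since $\alpha$
decreases and $\alpha^*$ increases with $\xi$, the measure $\nu$ is
monotone. The tiles in $\partial V$ are checked in the same way.

A \emph{defect path} is a path along the edges of $\bullet$-tiles, or a dual
path across $\circ$-tiles. In contrast to the random cluster model at $x=1$,
the tile model has exponential decay under every boundary condition.

\begin{theorem}[{\cite[Proposition~1.1]{ADG}}]\label{th-adg}
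Let $x=1$, and let $B_r(z)$ be a planar box of tiles in $E$. Given the tiles
outside it, a defect path joins the site $z$ to distance $r$ with
probability at most $Ce^{-\kappa r}$.
\end{theorem}

In \cite{ADG} this is stated for the Ashkin--Teller random cluster model
with couplings $J<U$ and $\sinh2J=e^{-2U}$, under wired boundary conditions.
Its smaller edge set is our set of $\bullet$-tiles, its larger edge set is
our set of primal bonds, and $c=\coth2J$. The other boundary conditions
follow by monotonicity, and $\circ$-paths by exchanging vertices and faces.

Suppose that a square contains no $\ast$-tile and no defect path of diameter
$m$. By planar duality, every rectangle of width $3m$ in it is crossed the
long way by primal bonds, even if the bonds of one tile are removed. Hence
all primal bond paths of diameter at least $10m$ in the square are connected
to each other. We call their cluster the \emph{primal net}. It crosses, and
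contains a circuit around, every square annulus of width at least $10m$ in
the square. The \emph{dual net} is defined in the same way.
Theorem~\ref{th-adg} and Lemma~\ref{lem-boundary} give the following.

\begin{corollary}\label{cor-nets}
On $G_L$ with $x=1$, given the tiles outside $B_{8n}(z)$, the probability
that $B_{4n}(z)$ contains a defect path of diameter $n/100$ is negligible.
\end{corollary}

The factor $R$ in Proposition~\ref{prop-bkw} is unbounded. The next lemma
lets us treat its large values separately.

\begin{lemma}\label{lem-loops}
There are constants $\gamma$, $k_0$ and $L_0$, depending only on $q$, such
that for all $x$ and $L\ge L_0$ we have $\mu(k>k_0)\le e^{-\gamma L}$ on
$T_L$. Moreover, time $e^{\gamma L}$ suffices to compute $\mu(k>k_0)$ and to
sample from $\mu(\,\cdot\mid k>k_0)$. Both statements remain true if $k_0$
is increased.
\end{lemma}

\begin{proof}
Cut the torus open into a square by splitting the vertices of one row and
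one column. Add the edges row by row, and record the total weight of each
partition that the clusters induce on the split vertices and the current
row. These partitions are non-crossing, so there are $e^{O(L)}$ of them. The
final partition determines $k$ and the change of $K$ under gluing. This
computation, followed by backward sampling, proves the second statement with
an absolute constant $\gamma$.

Let $x\le1$. Deleting the $2L$ edges across one horizontal and one vertical
seam turns $T_L$ into $G_L$. The law of the remaining edges has density at
most $q^{2L}$ with respect to $\mu^{G_L}$. Take two opposite seams in each
direction, which gives four ways to cut. There are $k$ clusters that wind
around the torus. Each contains a path of diameter $L/10$, and this path
survives one of the four cuts. So one of the four squares has at least $k/4$
clusters of diameter at least $L/10$. Revealing clusters one at a time and
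using Theorem~\ref{th-free}, we get for large $L$
\[
\mu(k>k_0)\le4q^{2L}\bigl(CNe^{-\kappa L}\bigr)^{k_0/4}.
\]
For $x>1$, \eqref{eq-euler} shows that the dual configuration has density at
most $q^2$ with respect to the measure with parameter $1/x$. Now choose
$k_0$ large.
\end{proof}

\section{Spatial mixing at the transition point}\label{sec-mixing}

In this section $x=1$. Our aim is to show that $\psi$ is negligible for the
tile model. We adapt two tools of Glazman and Peled \cite{GP}: the
comparison of a height function with its shift, and random cluster measures
with modified weights for boundary clusters.

The spins on $G_L$ correspond one-to-one to \emph{height functions} $h$ on
the sites of $\Z^2$. We require $h(u)-h(w)=\tau_u\tau_w$ when the vertex $u$
is a corner of the face $w$, and $h=h_0$ on the exterior, where $h_0$ is $1$
on vertices and $0$ on faces. A tile is a \emph{saddle} if $h(u)=h(u')$ and
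$h(w)=h(w')$. The weight of $h$ has a factor $c$ for each saddle in $E$ and
a factor $e^{\lambda/2}\in(1,c)$ for each saddle in $\partial V$. As these
factors are at least $1$, the law of one height increases with the other
heights. By Holley's criterion, the conditional law of $h$ on a finite set
$F$ has positive correlations and increases with the heights of the outside
sites that share a tile with $F$; see \cite{GP}. We write $\preceq$ for
stochastic order.

A \emph{domain} is a finite set $D$ of vertices whose complement has no
finite component. Let $F(D)$ consist of $D$ and the faces with all corners
in $D$. For $A\subseteq\partial D$, let $H_D^A$ be the measure on height
functions equal to $h_0$ outside $F(D)$ in which saddles in
$\partial D\setminus A$ have weight $e^{\lambda/2}$ and all other saddles
have weight $c$. The law of $h$ on $G_L$ is $H_V^\emptyset$. A tile in
$\partial D$ is a saddle when its endpoint in $D$ has height $1$ rather than
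$-1$. So $H_D^A$ increases with $A$.

The proof of Proposition~\ref{prop-bkw} applies to every domain. If
$h\sim H_D^\emptyset$ and $\omega$ is drawn given $h$, then
$\omega\sim\mu^D$. Given $\omega$, the height changes independently on
entering each loop, by $+1$ with probability $e^\lambda/\sqrt q$ and by $-1$
otherwise. Under $H_D^A$, the only changes concern clusters that touch
$j\ge1$ edges of $A$. The step across the outer loop of such a cluster has a
different law, and its weight $q$ is replaced by
\[
\varphi(j)=\sqrt q\,\bigl(e^\lambda+e^{-\lambda}(e^{\lambda/2}/c)^j\bigr).
\]
The function $\varphi$ is decreasing, log-convex and at least $1$. Hence the
factor $\varphi(i+j)/(\varphi(i)\varphi(j))$ for merging two clusters is at
most $1$ and increases in $i$ and $j$. By Holley's criterion,
\begin{equation}\label{eq-fkmono}
\text{the law of $\omega$ under $H_D^A$ increases when both $D$ and $A$ are
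enlarged.}
\end{equation}

Call a set of vertices \emph{$0$-bounded} if every face with corners both
inside and outside it has height $0$. This property is preserved by unions
and by filling holes. So every rectangle contains a largest $0$-bounded set,
and this set is a domain. The event that it equals $D$ depends only on the
heights outside $F(D)$. In the same way, a set of faces is
\emph{$1$-bounded} if every vertex adjacent to faces both inside and outside
it has height $1$.

Fix $o\in V$ and write $B_r=B_r(o)$.

\begin{lemma}\label{lem-heights}
The laws of $h$ under $H_D^A$ and under $H^\emptyset_{D\cap B_n}$ have
negligible total variation distance
\begin{enumerate}
\item[(a)] on $B_{n/4}$, if $A=\emptyset$;
\item[(b)] on $B_{n/4}$, if $B_n\subseteq D\subseteq B_{2n}$ and
$A=\partial D$;
\item[(c)] on $B_{n/100}$, if $B_{n/100}\not\subseteq V$,
$V\cap B_n\subseteq D\subseteq V\cap B_{2n}$, and no edge of $A$ has an
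endpoint in $B_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Couple $\omega\sim\mu^D$ and $\omega'\sim\mu^{D\cap B_n}$ so that
$\omega'\subseteq\omega$ and they agree outside the clusters of $\omega$
that leave $B_n$. By Theorem~\ref{th-free}, up to a negligible probability,
every cluster of $\omega$ that contains or surrounds a site of $B_{n/4}$
stays in $B_{n/2}$. Then these sites are surrounded by the same loops in both
configurations, and we use the same steps across them.

(b) Let $d=(\frac12,\frac12)$, $F=F(D)$ and $h\sim H_D^{\partial D}$. We
first show that, for every domain $D$ and every site $z$,
\begin{equation}\label{eq-shift}
\E[h(z)+h(z-d)]\le1.
\end{equation}
The height function $h'=1-h(\cdot-d)$ equals $h_0$ outside $F+d$, and all
its saddles have weight $c$. If $y\in F$ but $y+d\notin F$ or $y-d\notin F$,
then $y$ is a vertex next to a face of height $0$, so $h(y)\le1$. It follows
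that $h\le h_0\le h'$ outside $F\cap(F+d)$. Monotonicity gives
$h\preceq h'$, and hence \eqref{eq-shift}. Note that $h'$ satisfies the
reverse of \eqref{eq-shift}.

Now let $h\sim H^\emptyset_{B_n}$, and apply Corollary~\ref{cor-nets} to the
square $B_n$. Up to a negligible probability there is a primal net. It
contains the exterior vertices, so it has height $1$. Then the largest
$1$-bounded set in $B_{n/2}$ contains $B_{n/3}$. The faces next to this set
have height at least $0$. So the conditional law inside it dominates a law
of the kind of $h'$ above. All heights are $O(n)$, and therefore
$\E[h(z)+h(z-d)]$ is at least $1$ minus a negligible term when $z$ and $z-d$
are in $B_{n/4}$. By (a) the same is true under $H_D^\emptyset$.

Finally, $H_D^\emptyset\preceq H_D^{\partial D}$. By \eqref{eq-shift}, in a
monotone coupling the expected height difference is negligible at every site
of $B_{n/4}$. This proves (b).

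(c) Put $\tilde D=D\cup B_n$. This is a domain, since a path that leaves $V$
outside $B_n$ can continue straight outward. Also
$A\subseteq\partial\tilde D$. Given $h$, the edges of $\omega$ are drawn
independently by a local rule. So by (b) and Theorem~\ref{th-free}, under
$H_{\tilde D}^{\partial\tilde D}$ the probability that $\omega$ joins
$B_{n/16}$ to the outside of $B_{n/8}$ is negligible. By \eqref{eq-fkmono}
the same holds under $H_D^A$.

Reveal the clusters that touch $A$, and suppose that they avoid $B_{n/16}$.
They do not surround any site of this box, because it contains exterior
sites. The other vertices of $D$ form a domain $D'$, and the conditional law
of $h$ on $B_{n/100}$ is its law under $H^\emptyset_{D'}$. Apply (a), with
$n/16$ in place of $n$, to $D'$ and to $D\cap B_n$.
\end{proof}

\begin{proposition}\label{prop-mixing}
For the tile model with $x=1$ on $G_L$ or $T_L$, the function $\psi$ is
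negligible, uniformly in $L$.
\end{proposition}

\begin{proof}
For $s<L/4$, the measures $\nu^\pm_{B_s(e)}$ on $T_L$ are the same as in the
middle of a large square. For $s\ge L/4$ we have $\psi(s)=0$ on $T_L$. So we
consider $G_L$. Let $o\in V$ be an endpoint of $e$. For large $s$, one of
the values $n=s/10$ and $n=s/10^4$ satisfies
\[
B_{n/100}\not\subseteq V\qquad\text{or}\qquad B_{9n}\subseteq V.
\]
Fix arbitrary states outside $B_{8n}$. It suffices to show that the law of
$\xi_e$ is negligibly close to a law that does not depend on these states.

Give spins to the clusters, and let $h$ be the height function. The fixed
tiles do not affect the conditional law of $h$ on a subset of $B_{4n}$ given
the other heights. By Corollary~\ref{cor-nets}, up to a negligible
probability both nets exist in $B_{4n}$. Each has constant height, and the
two heights differ by $1$ because the nets cross.

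If $B_{n/100}\not\subseteq V$, the nets contain exterior sites. So the dual
net has height $0$ and the primal net has height $1$. If
$B_{9n}\subseteq V$, we arrange this by a map $h\mapsto\pm h+i$ with $i$
even. The map can be chosen as a function of the heights outside $B_{3n}$,
since every primal or dual circuit of constant height around
$B_{4n}\setminus B_{3n}$ meets the net of its type. It changes neither the
conditional weights inside $B_{3n}$ nor the law of $\xi_e$ given $h$.

Let $D$ be the largest $0$-bounded set in $V\cap B_{2n}$. When the nets
exist, it contains $V\cap B_{n+1}$. At the outside sites that share a tile
with $F(D)$ we have $h\le h_0$. So the conditional law on $F(D)$ is below
$H_D^A$ with $A=\partial D\cap E$. Lemma~\ref{lem-heights}(b) or (c) applies
to this measure.

Next, take the largest $1$-bounded set of faces in $B_{2n}$, and let $D'$ be
the set of vertices of $V$ whose four faces belong to it. This is a domain,
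and it contains $V\cap B_n$ when the nets exist. An outside vertex that
shares a tile with $F(D')$ has height $1$. An outside face that does so has
a corner of height $1$, and thus height at least $0$. So the conditional law
on $F(D')$ is above $H^\emptyset_{D'}$, to which Lemma~\ref{lem-heights}(a)
applies.

Consequently, every increasing event of the four heights at $e$ has, up to a
negligible error, the same probability as under $H^\emptyset_{V\cap B_n}$.
The event that these heights take given values is a difference of two
increasing events, and under $H^\emptyset_{V\cap B_n}$ only $O(n)$ values
occur. So the two laws of the four heights are negligibly close. They
determine the law of $\xi_e$.
\end{proof}

\section{Efficient sampling for the Potts model}\label{sec-efficient}

It remains to sample the tile model on $T_L$ for $x$ near $1$. We treat its
dynamics as a perturbation of the monotone dynamics at $x=1$, by a
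space-time block argument in the spirit of \cite{CDR}. There is one
additional difficulty. A single $\ast$-tile, anywhere on the torus, can join
the two nets and thereby change the updates elsewhere. We first modify the
weights so that large clusters do not count.

Let $n$ be a large constant and $\ell=\lfloor L/n\rfloor$. Divide the torus
into an $\ell\times\ell$ array of rectangular \emph{cells} with sides
between $n$ and $2n$. Let $S$ be the set of sites in the cells of row $0$.
For a cluster $\cC$ put
\[
f(\cC)=\max\Bigl\{0,\;1-\frac{|\cC\cap S|}{\ell/2}\Bigr\},
\]
and define
\[
K'(\xi)=\sum_{\cC}f(\cC),\qquad
\nu'(\xi)\propto2^{K'(\xi)}\prod_ea_{\xi_e}.
\]
Then $0\le K-K'\le2|S|/\ell\le16n^2$. So rejection sampling produces $\nu$
from a bounded expected number of samples of $\nu'$. Since $1-f$ is
increasing and subadditive, disjoint clusters satisfy
\begin{equation}\label{eq-merge}
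f(\cC)\le f(\cC)+f(\cC')-f(\cC\cup\cC')\le1.
\end{equation}

Let $X$ be the stationary heat bath chain for $\nu'$ up to time $0$, with
quantiles taken in the order $\circ<\times<\bullet<\ast$. Group the sweeps
into \emph{slabs} of $n$ sweeps, numbered $j=0,1,\dots$ backward in time.
For a cell $z$, let $z^+$ and $z^{++}$ be the $3\times3$ and $5\times5$
arrays of cells centred at $z$.

At $x=1$ the cumulative probabilities in \eqref{eq-odds} take finitely many
values. Call a number \emph{$\eta$-generic} if it is farther than $\eta$
from all of them, including $1$. Let $X^\pm$ be the extremal chains in
$z^{++}$ of the tile model \emph{with $x=1$}. They start after the first
sweep of slab $j+1$ and use the same random numbers as $X$. We call $z$
\emph{good in slab $j$} if
\begin{enumerate}
\item all numbers used in $z^{++}$ in slabs $j+1$ and $j$ are
$\eta$-generic;
\item $X^+=X^-$ on $z^+$ at every moment of slab $j$;
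\item at every such moment, $X^+$ has no defect path of diameter $n/100$ in
$z^+$.
\end{enumerate}
Otherwise $z$ is \emph{bad}. This can be tested in constant time.

\begin{lemma}\label{lem-good}
For every $\rho>0$ there are $n$, $\eta$, $\varepsilon$ and $L_0$ such that
the following holds for $|x-1|\le\varepsilon$ and $L\ge L_0$. A cell is bad
in a given slab with probability at most $\rho$. If $z$ is good in slab $j$,
then $X=X^+$ on $z^+$ throughout this slab.
\end{lemma}

\begin{proof}
Condition (2) fails with probability at most $Cn^3\delta(n/2)$, which is
negligible by Propositions~\ref{prop-cftp} and~\ref{prop-mixing}. If (2)
holds, then $X^+$ agrees on $z^+$ with a stationary chain for $x=1$. By
Theorem~\ref{th-adg}, the probability that (2) holds and (3) fails is
negligible. Choose $n$ large, and then $\eta$ small. This gives the first
claim.

For $\nu'$, the states $\circ,\times,\bullet$ still have the odds
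\eqref{eq-odds}. Now $\alpha$ and $\alpha^*$ are the amounts by which $K'$
drops when the tile changes to $\times$ from $\circ$ and from $\bullet$,
respectively. By \eqref{eq-merge} they lie in $[0,1]$. The state $\ast$ has
probability at most $a_\ast/a_\times$, which is less than $\eta$ for small
$\varepsilon$. By (1), after the first sweep $X$ has no $\ast$-tile in
$z^{++}$ during the two slabs.

We show by induction over the updates that $X\le X^+$ on $z^{++}$. Let
$\alpha_+,\alpha^*_+\in\{0,1\}$ be the parameters of the update of $X^+$. If
$\alpha^*_+=0$, then $w$ and $w'$ are joined by dual bonds of $X^+$. These
lie in $z^{++}$ and are also bonds of $X$, so $\alpha^*=0$. If $\alpha_+=1$,
then $u$ and $u'$ lie in different clusters of $X^+$, and one of these
touches no tile outside $z^{++}$. It contains the corresponding cluster of
$X$, so $\alpha\ge1-Cn^2/\ell$ by \eqref{eq-merge}. In all cases
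\[
\alpha^*\le\alpha_+^*\qquad\text{and}\qquad\alpha\ge\alpha_+-Cn^2/\ell.
\]
The cumulative probabilities in \eqref{eq-odds} are continuous, increase in
$\alpha$ and decrease in $\alpha^*$. So for small $\varepsilon$ and large
$L_0$, those for $X$ are at least those for $X^+$ minus $\eta$. An
$\eta$-generic number therefore preserves $X\le X^+$. The proof of
$X^-\le X$ is symmetric, and (2) gives the second claim.
\end{proof}

\begin{proposition}\label{prop-near}
There are $\varepsilon>0$ and $C$, depending only on $q$, such that for
$|x-1|\le\varepsilon$ the tile model on $T_L$ can be sampled exactly in
expected time $CN$.
\end{proposition}

\begin{proof}
Bounded $L$ is handled by enumeration. For large $L$ it suffices to compute
$X$ at time $0$. We apply Lemma~\ref{lem-good} with a small absolute
constant $\rho$, and generate random numbers only when they are inspected.

An \emph{island} is a maximal set of bad cells of one slab that is connected
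through sides or corners. It is \emph{small} if it has fewer than $\sqrt L$
cells. The \emph{filling} of a small island is its union with the cells it
encloses. The cells that touch a filling from outside are good and are
connected to each other through sides.

\smallskip
\emph{Backward pass.} We construct sets $\cR_j$ of cells whose state is
needed at the end of slab $j$. The set $\cR_0$ consists of all cells.
Suppose that $\cR_j\ne\emptyset$. The \emph{comb} of slab $j$ consists of
column $0$, the rows whose index is divisible by $2^j$, and the vertical
segments from the cells of $\cR_j$ down to the nearest such row. It is
connected through sides. We explore all islands that meet the comb.

If one of them is not small, or if their fillings cover half of row $0$, the
whole torus is declared to be one \emph{region}. Otherwise the regions are
the maximal fillings of these islands. Let $\cR_{j+1}$ be the union of the
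regions that meet $\cR_j$. We stop when this set is empty.

\smallskip
\emph{Forward pass.} Suppose that we know $X$ on $\cR_{j+1}$ at the start of
slab $j$. Every cell of $\cR_j\setminus\cR_{j+1}$ is good, so its state is
given by Lemma~\ref{lem-good}. We claim that $X$ can be run through slab $j$
on a region $\cD\subseteq\cR_{j+1}$ in time $C|\cD|^2$. This is clear if
$\cD$ is the whole torus.

Otherwise, replace the passages of the comb through regions by detours
around them. This gives a set of good cells, connected through sides, which
contains all cells touching $\cD$ and at least $\ell/2$ cells of row $0$. At
every moment, a good cell $z$ has a primal and a dual net in $z^+$, and both
meet $z$. For neighbouring good cells, the nets of the same type are
connected. So the nets of a cell touching $\cD$ belong to clusters with at
least $\ell/2$ sites in $S$. These clusters have $f=0$.

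To update a tile of $\cD$, remove its bonds and explore the clusters of its
corners. When the search enters a cell $z$ outside $\cD$, we inspect $z^+$,
where $X$ is known. Either the cluster is contained in $z^+$, or it contains
a path of diameter $n/2$ there and so belongs to a net. Thus each of the
clusters is either found completely or known to have $f=0$. Whether two
clusters with $f=0$ coincide does not affect the update. So the update costs
$C|\cD|$, and the claim follows. After slab $0$ we know $X$ at time $0$.

\smallskip
\emph{Running time.} Call a slab \emph{irregular} if it has an island that
is not small, or if fillings of small islands cover half of row $0$. Cells
with disjoint sets $z^{++}$ are independent. So a given cell lies in or is
enclosed by an island of $t$ cells with probability at most
$(C\rho^{\kappa})^t$, with absolute constants $C$ and $\kappa$. Whether a
cell lies in the filling of a small island depends only on random numbers
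within $O(\sqrt L)$ cells of it. Hoeffding's inequality for finitely
dependent variables now shows that a slab is irregular with a probability
that is negligible in $L$.

Write $y\sim_jz$ if slab $j$ is irregular or if $y$ and $z$ lie in a common
filling in this slab. For small $\rho$ and large $L$ the bounds above give
\[
\sum_y\P(y\sim_jz)^{1/2}\le\frac1{16}\qquad\text{for every }z.
\]
If $z\in\cR_j$, there is a chain $z_0\sim_0z_1\sim_1\dots\sim_{j-1}z_j=z$.
The relations with even index are independent, and so are those with odd
index. By the Cauchy--Schwarz inequality, the probability of a given chain
is at most $\prod_i\P(z_i\sim_iz_{i+1})^{1/2}$. Therefore
\begin{equation}\label{eq-requests}
\P(z\in\cR_j)\le16^{-j}.
\end{equation}

For $2^j\le\ell$, the rows and the column of the comb, together with their
islands and fillings, cost $CN2^{-j}$ in expectation. All other work in slab
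$j$ is charged to cells $z\in\cR_j$. Let $Y_{z,j}$ be the sum of the
following costs: the segment below $z$ with its islands and fillings;
$C|\cD|^2$ for the largest filling $\cD$ that contains $z$; $CN^2$ if the
slab is irregular; and the rest of the comb with its islands and fillings if
$2^j>\ell$. Then $\E Y_{z,j}^2\le C4^j$. By \eqref{eq-requests} and the
Cauchy--Schwarz inequality, the total expected time is at most
\[
\sum_{j\ge0}\Bigl(CN2^{-j}+\sum_z\P(z\in\cR_j)^{1/2}(\E Y_{z,j}^2)^{1/2}\Bigr)
\le CN\sum_{j\ge0}2^{-j}.\qedhere
\]
\end{proof}

We can now state the sampling algorithm. Take $\varepsilon$ from
Proposition~\ref{prop-near}, and take $\gamma$ and $k_0$ from
Lemma~\ref{lem-loops}, with $k_0$ so large that
$R_0:=(q/4)^{k_0}\ge q/2$. Bounded values of $L$ are again handled by
enumeration.

\begin{algorithm}[H]
\caption{\quad Sampling from the random cluster model with $q>4$}
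\begin{algorithmic}[1]
\Statex \textbf{Input:} $G\in\{G_L,T_L\}$ and $x=(e^\beta-1)/\sqrt q$
\Statex \textbf{Output:} A configuration $\omega\sim\mu^G$
\If{$|x-1|>\varepsilon$, or $G=G_L$ and $x\ne1$}
\State \textbf{return} the sample from Corollary~\ref{cor-off}
\ElsIf{$G=G_L$}
\State Sample $\xi\sim\nu$ by Proposition~\ref{prop-cftp} and decode it
into $\omega$
\State \textbf{return} $\omega$
\EndIf
\State Draw $U$ uniformly from $[0,1]$
\If{$U\le e^{-\gamma L}$}
\State Compute $\mu(k>k_0)$
\State \textbf{if} $U<\mu(k>k_0)$ \textbf{then return} a sample of
$\mu(\,\cdot\mid k>k_0)$
\EndIf
\Loop
\State Sample $\xi\sim\nu$ by Proposition~\ref{prop-near} and decode it
into $\omega$
\State With probability $\ind(k(\omega)\le k_0)\,R(\omega)/R_0$,
\textbf{return} $\omega$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-main}
Let $q>4$ and $N=L^2$. There is an algorithm that outputs an exact sample of
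the $q$-state Potts model at inverse temperature $\beta$ in expected time at
most
\begin{itemize}
\item $C_q\,N$ on the $L\times L$ torus, where $C_q$ does not depend on
$\beta$;
\item $C_{q,\beta}\,N$ on the $L\times L$ square with free or constant
boundary condition, for every $\beta$ including $\beta_c=\log(1+\sqrt q)$.
\end{itemize}
The same holds for the random cluster model with any real $q>4$.
\end{theorem}

\begin{proof}
Passing to the dual and colouring clusters take linear time, so it suffices
to analyse Algorithm~1. Its first case is Corollary~\ref{cor-off}. Its
second case follows from Propositions~\ref{prop-cftp}, \ref{prop-bkw}
and~\ref{prop-mixing}.

In the remaining case, Lemma~\ref{lem-loops} shows that a sample of
$\mu(\,\cdot\mid k>k_0)$ is returned with probability exactly $\mu(k>k_0)$,
and that this branch has bounded expected cost. Otherwise we enter the loop.
By Proposition~\ref{prop-bkw} it returns a sample of
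$\mu(\,\cdot\mid k\le k_0)$. So the output has law $\mu$.

We have $1/2\le R\le R_0$ on $\{k\le k_0\}$ and $R>R_0$ elsewhere. Hence
$\tilde\mu(k>k_0)\le\mu(k>k_0)\le1/2$, and each round of the loop succeeds
with probability at least $1/(4R_0)$. The numbers $k$ and $g$ are found in
linear time by tracing the loops and using Euler's formula. By
Proposition~\ref{prop-near}, a round takes expected time $C_qN$. Wald's
identity completes the proof.
\end{proof}

\begin{remark}
The assumption $q>4$ makes $\lambda$ real and $a_\times$ positive. Our
method says nothing about the critical point for $q\le4$, and we have not
made the constants built into the algorithm explicit. We also claim no
uniformity in $\beta$ on the square. With free boundary condition and
$\beta$ slightly above $\beta_c$, the boundary favours the disordered phase
while the bulk favours the ordered one. A uniform bound there would require
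sampling the interface between them in linear time.
\end{remark}

\end{document}
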